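# Compressive Subspace Clustering: Minimal Sketches and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressive learner sees a dataset only through the average of $m$ fixed features. For mixture models and principal component analysis, $m$ can be polynomial in the number of parameters. Subspace clustering has resisted such compression: the known sketch is built from the exponentially large statistic of generalised PCA, and Sheehan, Gonon and Davies asked whether statistics of this kind are minimal. We answer their question for subspace clustering. Learning a union of $k$ hyperplanes in $\mathbb R^d$ from every distribution supported on it takes exactly $\binom{d+2k}{2k}-2$ features, among all feature maps that are smooth on some open set. Generalised PCA therefore uses one feature more than the optimum. For $k$ affine subspaces of any dimension $r$, we determine the optimal size up to a factor logarithmic in that size. It is $\Theta(k^{r+1}+kd)$ for fixed $r$ and $\Theta(r^{2k}+rd)$ for fixed $k$, whereas the earlier sketch grows at least like $d^k$. Finally, we treat random sketches that need only succeed on each distribution separately. For hyperplanes their optimal size is $\binom{d+k}{k}$ up to a factor $O(kd)$, with no smoothness assumption.

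## 1 Introduction

Many datasets are too large, or too widely distributed, to be revisited during training. Compressive learning [1] responds by averaging a fixed vector of features over the data and fitting the model to this average, called the sketch. Sketches can be merged and updated, and their size depends neither on the number of samples nor on the accuracy eventually required. The central question is how many features a given model needs.

In this paper we study that question for subspace clustering, where the data lie on a union of $k$ affine subspaces. The model is used for motion segmentation, image clustering and switched regression. It is semi-parametric: the subspaces have few parameters, but the distribution inside each one is unknown. Sheehan, Gonon and Davies [3] sketched the moment matrix of generalised principal component analysis (GPCA) [5] and found that the size grows far faster than the number of parameters. They closed by asking whether such a statistic has minimal dimension. It remained possible that Fourier features, neural networks or some other design would do much better. We show that for hyperplanes they can save exactly one feature, and that for subspaces of low dimension a much larger saving is available.

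### 1.1 Contributions and Outline

Sections 2 and 3 set up the problem. Our results are as follows.

- We find the exact minimal sketch size for $k$ hyperplanes (Theorem 4.1). The lower bound persists for generic arrangements with equal cluster weights and smooth densities. It also holds for finite datasets (Proposition 4.1).
- For subspaces of dimension $r$ we give upper and lower bounds within a factor $5\min\{k,r\}$ of each other (Theorem 4.2). The dependence on $d$ falls from $d^k$ to linear.
- With a further factor $O(\log 2k)$, the sketch is stable under sampling error and model mismatch (Theorem 4.3).
- We determine, up to a polynomial factor, the size of random sketches that succeed on each fixed distribution (Theorem 5.1). For a fixed number of hyperplanes they need $O(d^{k+1})$ features, against $\Theta(d^{2k})$ for a uniform guarantee.

### 1.2 Related Works

#### 1.2.1 Existing Compressive Learning Models

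Gribonval et al. [1, 2] proved polynomial sketch sizes for PCA, $k$-means and Gaussian mixtures. The closest work to ours is [3]. In our notation, it sketches subspace clustering with $O(DR)$ features, where $D=\binom{d+k}{k}$ and $R$ is the rank of the GPCA matrix. It gives no lower bound, and we know of none beyond the parameter count.

Our stability proof projects a tensor statistic at random and covers its normalised secant set. Sheehan and Davies [4] use this technique for cumulant tensors, within the framework of Puy et al. [6].

#### 1.2.2 Moment and Algebraic Methods

The number of expectations needed to determine a property of a distribution is a form of elicitation complexity [7]. For measures with finitely many atoms, about twice as many generic features as parameters suffice [8], by a dimension count familiar from phase retrieval [9]. We use that count for two of our upper bounds. Neighbourly embeddings [10] raise a related question for finite sets of points.

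Our main lower bound borrows two classical constructions. One is the space of lowest-order Taylor terms of de Boor and Ron [11]. The other is the extremal argument behind Galligo's theorem on generic initial ideals [12, §15.9].

#### 1.2.3 Streaming Methods

Coresets for projective clustering [13] are data-dependent summaries whose size grows with the accuracy. Chitnis et al. [14] prove space lower bounds for hitting set, a discrete relative of covering points by hyperplanes. Those bounds count bits, and so do not limit the number of real-valued features.

## 2 Background

### 2.1 Compressive Learning

All distributions in this paper have compact support. A feature map is a Borel function $\Phi:\mathbb R^d\to\mathbb R^m$ that is bounded on bounded sets. The sketch of a distribution $\pi$ is
$$\mathcal A(\pi)=\mathbb E_{x\sim\pi}\Phi(x).$$
A dataset of $N$ points is sketched through its empirical distribution $\pi_N$.

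We call $\Phi$ *somewhere smooth* if it is $C^\infty$ on some nonempty open set. Polynomials, Fourier features, quantised Fourier features and ReLU networks all qualify.

### 2.2 Subspace Clustering

Fix $k\ge1$ and $1\le r\le d-1$. An *arrangement* $U=(V_1,\dots,V_k)$ is a tuple of $r$-dimensional affine subspaces, or *flats*, of $\mathbb R^d$. We also write $U$ for their union. Arrangements form a manifold of dimension
$$\kappa=k(r+1)(d-r).$$
The risk is $\mathcal R(\pi,U)=\mathbb E_\pi\operatorname{dist}(x,U)^2$, and we say that $U$ *carries* $\pi$ if the risk is zero. The model set $\mathfrak S$ consists of the distributions carried by some arrangement.

**Definition 2.1 (Sufficient sketch).** A feature map is *sufficient* if there is a decoder $\Delta$ such that the arrangement $\Delta(\mathcal A(\pi))$ carries $\pi$ for every $\pi\in\mathfrak S$. We write $m^*(k,r,d)$ for the least size of a sufficient, somewhere smooth feature map.

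The decoder need not be continuous or efficient.

**Definition 2.2 (Regular distribution).** A distribution is *regular on $U$* if it equals $\frac1k\sum_i\pi_i$, where each $\pi_i$ has a smooth, compactly supported probability density on $V_i$.

If the $V_i$ are distinct, then $U$ is, up to order, the only arrangement carrying such a distribution. Indeed, any other $r$-flat has $\pi_i$-measure zero.

### 2.3 Generalised Principal Component Analysis

Write $\bar x=(1,x)$ and $\nu(x)=\bar x^{\otimes k}$. The vector $\nu(x)$ lies in the space of symmetric tensors of order $k$, which has dimension $D=\binom{d+k}{k}$. GPCA works with
$$\Sigma_\pi=\mathbb E_\pi\,\nu(x)\nu(x)^T,\qquad\text{or equivalently}\qquad \mathcal M(\pi)=\mathbb E_\pi\,\bar x^{\otimes 2k}.$$
Both list the $\binom{d+2k}{2k}-1$ moments of degrees $1$ to $2k$. Define
$$P_U(x)=\prod_{i=1}^k\operatorname{dist}(x,V_i)^2,\qquad L_j(U)=\operatorname{span}\{\bar x^{\otimes j}:x\in U\}.$$
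Then $P_U$ is a polynomial of degree $2k$, $\dim L_j(U)\le k\binom{j+r}{r}$, and
$$U\text{ carries }\pi\iff \mathbb E_\pi P_U=0\iff \operatorname{range}\Sigma_\pi\subseteq L_k(U).\tag{1}$$
To check the last condition, note that the range of $\Sigma_\pi$ is spanned by the $\nu(x)$ with $x$ in the support of $\pi$. If $x\notin U$, choose for each $i$ an affine function vanishing on $V_i$ but not at $x$. Their product defines a linear functional that annihilates $L_k(U)$ but not $\nu(x)$. This also shows $\dim L_k(U)\le D-1$.

| Guarantee | Flats | Lower bound | Upper bound |
|---|---|---|---|
| Earlier work [3] | any $r$ | none | $O(DR)$ |
| Uniform | hyperplanes | $\binom{d+2k}{2k}-2$ | $\binom{d+2k}{2k}-2$ |
| Uniform | $r$ fixed | $\Omega(k^{r+1}+kd)$ | $O(k^{r+1}+kd)$ |
| Uniform | $k$ fixed | $\Omega(r^{2k}+rd)$ | $O(r^{2k}+rd)$ |
| Each $\pi$, with probability $\rho$ | hyperplanes | $\rho D-2$ | $(kd+1)D$ |

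*Table 1: Sketch sizes for subspace clustering.*

## 3 Compressive Learning Principles for Subspace Clustering

For $\pi\in\mathfrak S$, the tensor $\mathcal M(\pi)$ lies in the semialgebraic cone $\mathfrak M=\bigcup_U L_{2k}(U)$. Its degrees of freedom are of two kinds:

- $\kappa$ describe the arrangement;
- at most $k\binom{2k+r}{r}$ describe the moments inside the flats.

Hence
$$\dim\mathfrak M\le s:=k\binom{2k+r}{r}+\kappa,\tag{2}$$
and a generic projection to $2s$ coordinates will preserve $\mathfrak M$.

The first term of $s$ counts information that the learner does not want, and one might hope that better features would ignore it. The obstacle is convexity. The sketches of the regular distributions on $U$ form a convex set, and different arrangements must give disjoint sets. So for two crossing arrangements, some affine combination of the features is nonnegative on one and nonpositive on the other. This property survives limits. We use two limits, to replace the features first by polynomials and then by monomials, which can be counted.

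## 4 Compressive Subspace Clustering Theory

Our main result is the following.

**Theorem 4.1 (Minimal sketch for hyperplanes).** For all $d\ge2$ and $k\ge1$,
$$m^*(k,d-1,d)=\binom{d+2k}{2k}-2.$$
More precisely:

1. The monomials of degrees $1$ to $2k$, with $x_d^{2k}$ omitted, form a sufficient feature map.
2. Let $\mathcal G$ be any dense set of arrangements of $k$ hyperplanes, and let $\Phi$ be somewhere smooth. Suppose that regular distributions on members of $\mathcal G$ with different unions never have the same sketch. Then $m\ge\binom{d+2k}{2k}-2$.

The proof is given in Section 4.1.

**Corollary 4.1 (Switched regression).** Let the response $x_d$ equal one of $k$ distinct affine functions of $x_1,\dots,x_{d-1}$. Suppose that each function is used with probability $1/k$ and has its own unknown smooth covariate density. The smallest somewhere smooth sketch that always identifies the $k$ functions has size $\binom{d+2k}{2k}-2$.

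*Proof.* Tuples of distinct graphs are dense among hyperplane arrangements, and the distributions described are the regular ones. Apply both parts of Theorem 4.1. ∎

**Theorem 4.2 (Flats of any dimension).** Let $1\le r\le d-1$, and put
$$\Lambda=\max\left\{\binom{2k+r+1}{2k}-2,\ \kappa\right\}.$$
Then
$$\Lambda\le m^*(k,r,d)\le 2s\le5\min\{k,r\}\,\Lambda\le 5\Lambda\log_2\Lambda .$$

The proof is given in Section 4.2. The lower bound of Theorem 4.1 rests on two definitions and two lemmas.

**Definition 4.1 (Separating space).** A pair $(U,U')$ of arrangements of $k$ hyperplanes is *transversal* if no two of its $2k$ hyperplanes are parallel or equal. A finite-dimensional space $E$ of polynomials is *separating* if, for every transversal pair, some nonzero $f\in E$ satisfies $f\ge0$ on $U$ and $f\le0$ on $U'$.

**Definition 4.2 (Stable space).** Put $x_0=1$. A space spanned by monomials is *stable* if, whenever it contains a monomial $x^\alpha$ divisible by $x_j$, it also contains $x^\alpha x_i/x_j$ for every $0\le i<j$.

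Taking $i=0$ shows that a stable space contains all divisors of its monomials.

**Lemma 4.1 (Reduction to polynomials).** Under the hypotheses of Theorem 4.1(2), there is a separating space of dimension at most $m+1$.

*Proof.* See Appendix A.

**Lemma 4.2 (Reduction to monomials).** For every separating space there is a stable separating space of the same dimension.

*Proof.* See Appendix B.

### 4.1 Proof of Theorem 4.1

*Upper bound.* Let $p_U$ be a product of $k$ affine functions defining the hyperplanes of $U$. Scale it so that its coefficient $c_U$ of $x_d^k$ is $0$ or $1$. If $y$ is the sketch of $\pi$, then
$$\mathbb E_\pi p_U^2=c_U\,\mathbb E_\pi x_d^{2k}+g_U(y),$$
where $g_U$ is an affine function known to the decoder.

If some $U$ has $c_U=0$ and $g_U(y)=0$, the decoder returns it, and it carries $\pi$. Otherwise the decoder minimises $g_U(y)$ over all $U$ with $c_U=1$, which amounts to minimising $\mathbb E_\pi p_U^2$ over that set. In this second case an arrangement carrying $\pi$ must have $c_U=1$. The minimum of $\mathbb E_\pi p_U^2$ is therefore zero, and every minimiser carries $\pi$.

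*Lower bound.* By Lemmas 4.1 and 4.2, there is a stable separating space $E$ with $\dim E\le m+1$. Write $w=(x_1,\dots,x_{d-2})$, $u=x_{d-1}$ and $v=x_d$. We claim that
$$uv^{2k-1}\in E.\tag{3}$$

Suppose not. By stability, no monomial of $E$ is divisible by $uv^{2k-1}$ or by $v^{2k}$. Every $f\in E$ therefore has the form
$$f(w,u,v)=c(w)\,v^{2k-1}+(\text{terms of lower degree in }v),$$
where $c$ does not depend on $u$.

Consider the hyperplanes $H_i=\{v=iu\}$ for $i=1,\dots,2k$. Let $U$ consist of those with $i$ even, and $U'$ of those with $i$ odd. This pair is transversal, so some nonzero $f\in E$ satisfies $(-1)^if\ge0$ on $H_i$ for all $i$. Take the finite difference of order $2k-1$ in $v$, with step $u$:
$$\sum_{i=1}^{2k}\binom{2k-1}{i-1}(-1)^i f(w,u,iu)=(2k-1)!\;c(w)\,u^{2k-1}.\tag{4}$$
Each term on the left is nonnegative for all $(w,u)$, while the right side is odd in $u$. Both sides must vanish identically, and so must each term on the left. For $u\ne0$, the polynomial $f(w,u,\cdot)$ then has $2k$ distinct roots and degree at most $2k-1$. Hence $f=0$, a contradiction. This proves (3).

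Any monomial of degree at most $2k$, other than $v^{2k}$, can be written as $x_{i_1}\cdots x_{i_{2k}}$ with indices in $\{0,\dots,d\}$ and $i_1\le d-1$. It arises from $uv^{2k-1}$ by lowering indices one factor at a time, so it belongs to $E$. Thus
$$m+1\ge\dim E\ge\binom{d+2k}{2k}-1.$$

Finally, a sufficient feature map satisfies the hypothesis of part (2) when $\mathcal G$ is the set of tuples of distinct hyperplanes. The two parts together give the value of $m^*$. ∎

### 4.2 Proof of Theorem 4.2

*Upper bound.* We use the standard dimension theory of semialgebraic sets [15, §2.8]. By (2), the normalised secant set
$$\mathfrak N=\{Y\in\mathfrak M-\mathfrak M:\|Y\|_F=1\}$$
has dimension at most $2s-1$. Consider linear maps $A$ from symmetric tensors of order $2k$ to $\mathbb R^{2s}$. For each $Y\in\mathfrak N$, the maps with $AY=0$ have codimension $2s$. The maps annihilating some $Y\in\mathfrak N$ therefore have codimension at least one.

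So almost every $A$ is injective on $\mathfrak M$. The polynomial features $\Phi(x)=A\bar x^{\otimes2k}$ then determine $\mathcal M(\pi)$ for every $\pi\in\mathfrak S$. By (1), they determine all arrangements carrying $\pi$.

*Lower bounds.* Let $\Phi$ be sufficient, and smooth on an open set $\Omega$. Restrict it to an $(r+1)$-flat meeting $\Omega$. The $r$-flats inside it are hyperplanes, so Theorem 4.1(2) gives $m\ge\binom{2k+r+1}{2k}-2$.

Next, take coordinates $(u,v)\in\mathbb R^r\times\mathbb R^{d-r}$ centred at a point of $\Omega$. For $\theta=(G,b)\in\mathbb R^{(r+1)(d-r)}$, let $\pi_\theta$ be the law of $(u,Gu+b)$ with $u$ uniform on a small ball. Let $\theta_1,\dots,\theta_k$ range over $k$ disjoint open balls near $0$. The map
$$(\theta_1,\dots,\theta_k)\mapsto\mathcal A\Big(\frac1k\sum_i\pi_{\theta_i}\Big)$$
is continuous. It is injective, since the mixture is carried by only one arrangement up to order. Invariance of domain gives $m\ge\kappa$.

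*Comparison.* Put $T=\binom{2k+r+1}{2k}$ and $\mu=\min\{k,r\}$. Since $T\ge6$, we have $T\le\frac32\Lambda$. Also
$$k\binom{2k+r}{r}=\frac{k(r+1)}{2k+r+1}\,T\le\mu T.$$
Hence $2s\le3\mu\Lambda+2\Lambda\le5\mu\Lambda$. Finally, $T\ge2^{\min\{2k,r+1\}}\ge2^{\mu+1}$, so $\Lambda\ge2^\mu$. ∎

### 4.3 Finite Sample Effects

Real data are finite in number and lie only near an arrangement. Let $A$ have independent $\mathcal N(0,1/m)$ entries in an orthonormal basis of the symmetric tensors, and let $\hat y=A\mathcal M(\pi_N)$.

The decoder minimises $\|\hat y-A\mathcal M(\tau)\|_2$ over pairs $(U,\tau)$. Here every flat of $U$ meets the closed unit ball, and $\tau$ is a distribution on the part of $U$ within distance $\sqrt2$ of the origin. This set of pairs is compact. Let $(\hat U,\hat\tau)$ be a minimiser.

**Theorem 4.3 (Stability).** There is an absolute constant $C$ with the following property. Let $\delta,\xi\in(0,1)$ and
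$$m\ge C\delta^{-2}\big(s\log(2k)+\log(2/\xi)\big).$$
Then, with probability at least $1-\xi$,
$$(1-\delta)\|Y\|_F\le\|AY\|_2\le(1+\delta)\|Y\|_F\qquad\text{for all }Y\in\mathfrak M-\mathfrak M.\tag{5}$$
Now take $\delta=1/2$. Let $\pi$ be any distribution on the unit ball, let $\mathcal R^*=\inf_U\mathcal R(\pi,U)$, and draw $N$ independent samples from $\pi$. With probability at least $1-2\xi$,
$$\mathcal R(\pi,\hat U)\le30\sqrt{d+2}\left(\frac{\sqrt{\mathcal R^*}+N^{-1/2}}{\xi}\right)^{1/k}.\tag{6}$$

*Proof.* See Appendix C.

On the model set, a sketch of fixed size therefore drives the risk to zero as $N$ grows. We do not claim that the rate in (6) is optimal.

### 4.4 Discussion

The lower bound is not an artefact of allowing continuous distributions.

**Proposition 4.1 (Finite datasets).** Let $r=d-1$, and let $\Phi$ be somewhere smooth. Suppose that a decoder, given $N$ and the sketch, returns a carrying arrangement for every finite dataset in the model set, with repeated points allowed. Then $m\ge\binom{d+2k}{2k}-2$.

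*Proof.* See Appendix A.

GPCA is often posed for linear subspaces of dimension $r+1$ in $\mathbb R^{d+1}$. Our lower bounds transfer to that setting by restricting the data to an affine hyperplane that avoids the origin and meets $\Omega$. The upper bounds of Theorems 4.1 and 4.2 transfer by using the data vector in place of $\bar x$. Theorem 4.1(1) then uses one more feature, because $x_0^{2k}$ is no longer constant.

## 5 Randomised Sketches

Definition 2.1 asks one feature map to serve the whole model set. A weaker guarantee allows the feature map and decoder to be random and jointly measurable. We say that such a scheme *succeeds with probability $\rho$* if, for each fixed $\pi\in\mathfrak S$, its output carries $\pi$ with probability at least $\rho$.

In noiseless sparse recovery this relaxation saves about a factor of two. Here it effectively halves the degree of the moments.

**Theorem 5.1 (Randomised sketches).** Let $1\le r\le d-1$ and $M=\binom{k+r+1}{k}$.

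1. Every scheme that succeeds with probability $\rho$ has $m\ge\rho M-2$. No smoothness or continuity is assumed.
2. Some scheme with polynomial features succeeds with probability one and has $m\le k(\kappa+1)M$. For hyperplanes it has $m\le(kd+1)M$.

*Proof.* See Appendix D.

The scheme in part (2) is as follows, with $h=\max_U\dim L_k(U)$.

**Algorithm 1: Randomised compressive subspace clustering.**

1. For $j=1,\dots,\kappa+1$, draw independent standard Gaussian $A_j\in\mathbb R^{(h+1)\times D}$ and $b_j\in\mathbb R^D$.
2. Average the features $\langle b_j,\nu(x)\rangle A_j\nu(x)$ over the data to obtain $y_j=A_j\Sigma_\pi b_j$.
3. Return any $U$ such that $y_j\in A_jL_k(U)$ for every $j$.

## 6 Conclusion

We have shown that hyperplane clustering needs exactly $\binom{d+2k}{2k}-2$ somewhere smooth features. Three hyperplanes in $\mathbb R^{100}$ have $300$ parameters, yet need about $1.7\times10^9$ features. For flats of fixed dimension, a sketch linear in $d$ and polynomial in $k$ is optimal. When both $k$ and $r$ grow, no sketch of size polynomial in the number of parameters exists, even with randomisation and arbitrary features.

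Several questions remain open. The factor $\min\{k,r\}$ in Theorem 4.2 and the polynomial factor in Theorem 5.1 may be removable. For features that are nowhere smooth, we have only the bound of Theorem 5.1(1). Our lower bounds concern exact recovery, and do not address a fixed positive tolerance. Finally, we make no claim about the running time of the decoders.

## Appendix A: Proofs of Lemma 4.1 and Proposition 4.1

We use the following separation theorem [16, Theorem 11.3]. If two nonempty convex subsets of $\mathbb R^m$ have disjoint relative interiors, then some affine function is nonnegative on the first, nonpositive on the second, and not identically zero on their union.

### A.1 Proof of Lemma 4.1

Let $\Psi=(1,\Phi)$ be smooth on the open set $\Omega$.

*Step 1: a point at which Taylor series determine the features.* Choose $z\in\Omega$ to maximise the dimension of the span of all derivatives $\partial^\alpha\Psi(z)$, including $\Psi(z)$ itself. Let $W(x)$ be a matrix whose columns are derivatives $\partial^\alpha\Psi(x)$ that form a basis of this span at $x=z$.

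The columns stay independent on an open ball $B$ centred at $z$, which we take with closure in $\Omega$. By maximality, for $x\in B$ every derivative of $\Psi$ at $x$ lies in the column span of $W(x)$. In particular, $\partial_iW=WC_i$ for continuous matrices $C_i$.

Suppose that $a^TW(z)=0$. Along each ray from $z$, the row vector $a^TW$ solves a linear differential equation with zero initial value. It therefore vanishes on $B$, and so does $a^T\Psi$.

Let $F$ be the space of restrictions of the functions $a^T\Psi$ to $B$, and let $J=\dim F\le m+1$. We have shown that every nonzero element of $F$ has a nonzero Taylor series at $z$.

Choose a basis $f_1,\dots,f_J$ adapted to the filtration of $F$ by order of vanishing at $z$. Let $o_i$ be the order of $f_i$, and let $g_i$ be its homogeneous Taylor term of degree $o_i$. The polynomials $g_i$ are linearly independent, and
$$t^{-o_i}f_i(z+tx)\longrightarrow g_i(x)\qquad(t\downarrow0)\tag{7}$$
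uniformly on bounded sets. Put $E=\operatorname{span}\{g_1,\dots,g_J\}$.

*Step 2: separation inside $B$.* Let $U=(H_i)$ and $U'=(H_j')$ be a transversal pair of members of $\mathcal G$ whose hyperplanes meet pairwise inside $B$. We claim that some nonzero $f\in F$ is nonnegative on $U\cap B$ and nonpositive on $U'\cap B$.

The sketches of the regular distributions on $U$ with support in $B$ form a nonempty convex set. By hypothesis, it is disjoint from the corresponding set for $U'$. The separation theorem gives $f\in F$ whose expectation is nonnegative on the first family, nonpositive on the second, and not always zero. In particular $f\ne0$.

Put $a_i=\inf_{H_i\cap B}f$ and $b_j=\sup_{H_j'\cap B}f$. Since the densities can concentrate near any point,
$$\sum_ia_i\ge0\ge\sum_jb_j.$$
Since $H_i$ meets $H'_j$ in $B$, we also have $a_i\le b_j$ for all $i,j$. Thus $0\le\max_ia_i\le\min_jb_j\le0$. Together with the bounds on the sums, this forces every $a_i$ and $b_j$ to be zero, which proves the claim.

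*Step 3: passing to the limit.* Let $(U,U')$ be any transversal pair. By the density of $\mathcal G$, we can choose $U_t\to U$ and $U'_t\to U'$ as $t\downarrow0$, with $z+tU_t$ and $z+tU'_t$ in $\mathcal G$.

For small $t$ the pair $(U_t,U'_t)$ is transversal, and any two of its hyperplanes meet in a fixed bounded set. So Step 2 applies to the rescaled pair. After multiplying by a positive constant, write the resulting function as
$$\sum_ic_i(t)\,t^{-o_i}f_i,\qquad\|c(t)\|_2=1.$$
Along a subsequence, $c(t)$ converges to a unit vector $c$. Every point of $U$ is a limit of points of $U_t$, and likewise for $U'$. By (7), the nonzero polynomial $\sum_ic_ig_i$ is nonnegative on $U$ and nonpositive on $U'$. Hence $E$ is separating. ∎

### A.2 Proof of Proposition 4.1

The hypothesis on regular distributions was used only in Step 2. It suffices to reprove that step, with $\mathcal G$ the set of all arrangements.

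We use the theorem of Seymour and Zaslavsky [17]. On a path-connected space with a probability measure of full support, the mean of a continuous integrable map to $\mathbb R^m$ equals its average over some finite set. The set $U\cap B$ is path-connected, because its hyperplanes meet pairwise in $B$.

Let $Z$ consist of $k(d-1)+1$ points on each $H_i\cap B$, in general position within $H_i$. If $k$ hyperplanes cover $Z$, then for each $i$ one of them contains $d$ of these points and so equals $H_i$. Thus only $U$ covers $Z$.

Let $K(U)=\operatorname{conv}\Phi(U\cap B)$, and let $y$ lie in its relative interior. Let $y_Z$ be the average of $\Phi$ over $Z$, and let $y_0$ be its mean under normalised surface measure on $U\cap B$. For a small rational $\lambda>0$,
$$y=\lambda y_Z+\lambda y_0+(1-2\lambda)y'\qquad\text{with }y'\in K(U).$$
So $y=\lambda y_Z+(1-\lambda)\mathbb E_\tau\Phi$ for a distribution $\tau$ with full support in $U\cap B$. By [17], $\mathbb E_\tau\Phi$ is a finite average. Hence $y$ is the sketch of a finite dataset that contains $Z$ and lies in $U$.

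The same holds for $U'$, and two datasets can be replicated to a common size. The relative interiors of $K(U)$ and $K(U')$ must therefore be disjoint. The separation theorem now gives the function required in Step 2. ∎

## Appendix B: Proof of Lemma 4.2

Work inside the polynomials of degree at most $q$, where $q$ bounds the degrees in the given space. Separating spaces have two closure properties.

- They are preserved by invertible affine substitutions, since these preserve transversal pairs.
- They are preserved by limits in the Grassmannian. For a fixed pair, normalise the separating polynomials and pass to a convergent subsequence.

Choose weights $0<\omega_1<\dots<\omega_d$ that are linearly independent over $\mathbb Q$. Give $x^\alpha$ the weight $\langle\omega,\alpha\rangle$, so that distinct monomials have distinct weights. The weight of a monomial space, or of a wedge product of monomials, is the sum of the weights of its monomials.

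By Gaussian elimination, any space $E$ has a basis $f_1,\dots,f_J$ whose lightest monomials are distinct. Let $\operatorname{in}(E)$ be the span of these monomials. It is the limit of $E$ under the substitutions $x_i\mapsto t^{\omega_i}x_i$ as $t\downarrow0$, so it is separating whenever $E$ is. Moreover, every wedge of monomials that occurs in $f_1\wedge\dots\wedge f_J$ has weight at least that of $\operatorname{in}(E)$.

Separating monomial spaces of the given dimension thus exist, and there are finitely many of them. Let $E$ be one of least weight.

Fix $0\le i<j\le d$, and let $\gamma$ be the substitution $x_j\mapsto x_j+x_i$, with $x_0=1$. It sends each monomial to itself plus strictly lighter monomials. It therefore sends the wedge of the monomial basis of $E$ to itself plus a combination of strictly lighter wedges.

If $\gamma E\ne E$, that combination is nonzero. Then $\operatorname{in}(\gamma E)$ is a separating monomial space lighter than $E$, a contradiction. Hence $\gamma E=E$.

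If $x^\alpha\in E$ and $\alpha_j\ge1$, then $\gamma x^\alpha\in E$ contains the monomial $x^\alpha x_i/x_j$ with coefficient $\alpha_j\ne0$. As $E$ is spanned by monomials, this monomial lies in $E$. So $E$ is stable. ∎

## Appendix C: Proof of Theorem 4.3

We first cover the normalised secant set $\mathfrak N$. The argument combines Dudley's random selection method [19] with Warren's bound [18]; see [20] for other covering bounds on polynomial images. Warren's bound states that $q\ge n$ real polynomials of degree at most $\ell$ in $n$ variables realise at most $(4e\ell q/n)^n$ sign patterns in $\{\pm1\}^q$.

**Lemma C.1 (Covering number).** For $0<\epsilon\le1$, the set $\mathfrak N$ has an $\epsilon$-net of size at most $(240k/\epsilon)^{12s}$.

*Proof.* Every element of $\mathfrak M-\mathfrak M$ has the form $\sum_{i=1}^{2k}G_i^{\otimes2k}S_i$. Here $G_i\in\mathbb R^{(d+1)\times(r+1)}$, and $S_i$ is a symmetric tensor of order $2k$ on $\mathbb R^{r+1}$. This is a polynomial map of degree $\ell=2k+1\le3k$ in
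$$n=2k\left[\binom{2k+r}{r}+(r+1)(d+1)\right]\le6s$$
variables. The inequality uses $(r+1)^2\le2\binom{2k+r}{r}$.

Take $K$ points of $\mathfrak N$ at mutual distance at least $\epsilon$. We show that $K\le(80\ell/\epsilon)^{2n}$, and may assume $\ln K\ge n$.

A Gaussian linear form gives two of the points different signs with probability at least $\epsilon/\pi$. By a union bound, some $q=\lceil2\pi\epsilon^{-1}\ln K\rceil$ forms give all $K$ points distinct sign patterns with no zero entry. With $\zeta=K^{1/n}$, Warren's bound yields
$$\zeta\le\frac{4e\ell q}{n}\le\frac{80\ell}{\epsilon}\ln\zeta\le\frac{80\ell}{\epsilon}\sqrt\zeta .$$
This is the claimed bound on $K$. A maximal separated set is an $\epsilon$-net. ∎

*Proof of (5).* Dudley's entropy integral and Lemma C.1 bound the Gaussian width of $\mathfrak N$ by $w(\mathfrak N)\le C\sqrt{s\log(2k)}$. The matrix deviation inequality [21, §9.1] states that, with probability at least $1-\xi$,
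$$\sup_{Y\in\mathfrak N}\big|\|AY\|_2-1\big|\le \frac{C}{\sqrt m}\Big(w(\mathfrak N)+\sqrt{\log(2/\xi)}\Big).$$
This gives (5).

*Proof of (6).* For a flat $V$, write $\operatorname{dist}(x,V)=\|\Pi x-b\|_2$. Here $\Pi$ is the projection onto the normal space, and $b$ is the point of $V$ nearest the origin. If $\|b\|_2>1$, replacing $b$ by $b/\|b\|_2$ does not increase the distance to any point of the unit ball. So $\mathcal R^*$ is attained by an arrangement $U^*$ whose flats meet that ball.

Let $\pi^*$ be the image of $\pi$ under a measurable nearest-point map onto $U^*$. It is supported within radius $\sqrt2$, so $(U^*,\pi^*)$ is feasible for the decoder. Within that radius $\|\bar x\|_2^2\le3$. A telescoping sum and a variance bound give
$$\|\mathcal M(\pi)-\mathcal M(\pi^*)\|_F\le2k3^k\sqrt{\mathcal R^*},\qquad \mathbb E\|\mathcal M(\pi_N)-\mathcal M(\pi)\|_F\le2^kN^{-1/2}.$$

Put $\eta=\sqrt{\mathcal R^*}+N^{-1/2}$ and $\mathbf e=\hat y-A\mathcal M(\pi^*)$. The matrix $A$ is independent of the sample, and $\mathbb E\|AY\|_2\le\|Y\|_F$ for fixed $Y$. By Markov's inequality, $\|\mathbf e\|_2\le2k3^k\eta/\xi$ with probability at least $1-\xi$.

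Minimality of $\hat\tau$ and (5) give $\|\mathcal M(\hat\tau)-\mathcal M(\pi^*)\|_F\le4\|\mathbf e\|_2$. Therefore, with probability at least $1-2\xi$,
$$\|\mathcal M(\pi)-\mathcal M(\hat\tau)\|_F\le10k3^k\eta/\xi.$$

Each flat of $\hat U$ satisfies $\operatorname{dist}(x,V_i)^2=\bar x^TQ_i\bar x$ with $Q_i=[-b_i,\Pi_i]^T[-b_i,\Pi_i]$. The nonzero eigenvalues of $Q_i$ are $1+\|b_i\|_2^2\le2$ and $d-r-1$ ones, so $\|Q_i\|_F^2\le d+2$. Since $\mathbb E_{\hat\tau}P_{\hat U}=0$, Jensen's inequality gives
$$\mathcal R(\pi,\hat U)^k\le\mathbb E_\pi P_{\hat U}=\Big\langle\bigotimes_iQ_i,\ \mathcal M(\pi)-\mathcal M(\hat\tau)\Big\rangle\le(d+2)^{k/2}\,10k3^k\eta/\xi.$$
Take $k$th roots and use $(10k)^{1/k}\le10$. ∎

## Appendix D: Proof of Theorem 5.1

### D.1 Lower Bound

We use the principal lattice of interpolation theory [22]. Identify an $(r+1)$-flat of $\mathbb R^d$ with $\{z\in\mathbb R^{r+2}:\sum_iz_i=k\}$. Let $X$ be its set of nonnegative integer points, so that $|X|=M$.

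For $\alpha\in X$, consider the $k$ flats $\{z_i=t\}$ with integer $0\le t<\alpha_i$. They miss $\alpha$. They contain every other $\beta\in X$, because $\beta_i<\alpha_i$ for some $i$.

The corresponding $M$ products of affine functions each vanish at all points of $X$ but one. They therefore form a basis of the polynomials of degree at most $k$ on the $(r+1)$-flat, and no nonzero polynomial of that degree vanishes on $X$. Every $r$-flat of $\mathbb R^d$ meets the $(r+1)$-flat inside one of its hyperplanes. It follows that no arrangement contains all of $X$.

List $X$ as $p_1,\dots,p_M$. A distribution with support $X\setminus\{p_i\}$ belongs to $\mathfrak S$. Any arrangement carrying it misses exactly the point $p_i$, so a successful decoder reveals $i$.

Let $A$ be the matrix with columns $a_j=(1,\Phi(p_j))\in\mathbb R^{m+1}$. Independently of the scheme, draw a uniform permutation $\sigma$ of $\{1,\dots,M\}$ and independent $u_j$ uniform on $[1,2]$. For $t\in(0,1)$ put $w_j=t^{\sigma(j)}u_j$, and let $w^{(i)}$ be $w$ with entry $i$ set to zero.

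The vector $Aw^{(i)}$ determines the sketch of the distribution proportional to $w^{(i)}$. So the decoder induces a map $g$ from $\mathbb R^{m+1}$ to indices such that
$$\sum_{i=1}^M\Pr\big[g(Aw^{(i)})=i\big]\ge\rho M\qquad\text{for every }t.\tag{8}$$

Now fix $A$, $g$ and $\sigma$. Call $i$ *essential* if $a_i$ is not in the span of $\{a_j:\sigma(j)<\sigma(i)\}$. At most $m+1$ indices are essential. For any other $i$, write $a_i=\sum_jc_ja_j$, with $c_j=0$ unless $\sigma(j)<\sigma(i)$. Then
$$Aw=\sum_{j\ne i}t^{\sigma(j)}\big(u_j+c_jt^{\sigma(i)-\sigma(j)}u_i\big)a_j .$$
Conditionally on $u_i$, this is $Aw^{(i)}$ with each $u_j$ shifted by at most $2|c_j|t$. The total variation distance between the laws of $Aw$ and $Aw^{(i)}$ is thus at most $2t\sum_j|c_j|$. Consequently,
$$\limsup_{t\downarrow0}\sum_i\Pr_u\big[g(Aw^{(i)})=i\big]\le(m+1)+1,$$
because the events $\{g(Aw)=i\}$ are disjoint.

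The sums are bounded by $M$, so the reverse Fatou lemma lets us average over $A$, $g$ and $\sigma$. Comparing with (8) gives $\rho M\le m+2$. ∎

### D.2 Upper Bound

Fix $\pi\in\mathfrak S$. By (1), every arrangement carrying $\pi$ passes all the tests of Algorithm 1.

Suppose that $U$ does not carry $\pi$. By (1), almost surely $\Sigma_\pi b_j\notin L_k(U)$. Given $b_j$, the matrix $A_j$ is almost surely injective on $L_k(U)+\mathbb R\,\Sigma_\pi b_j$, since this space has dimension at most $h+1$. So $U$ fails test $j$ almost surely.

The pairs $(A_j,b_j)$ for which $U$ passes test $j$ form a semialgebraic set of measure zero, and hence of codimension at least one. The draws for which $U$ passes all $\kappa+1$ tests therefore have codimension at least $\kappa+1$.

The arrangements that do not carry $\pi$ form a semialgebraic set of dimension at most $\kappa$. The draws for which any of them passes all the tests thus have codimension at least one, and probability zero. The output can be selected semialgebraically, so the decoder is measurable.

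The sketch has size $(\kappa+1)(h+1)$. In general,
$$h+1\le k\binom{k+r}{r}+1\le kM.$$
For hyperplanes, $\kappa=kd$ and $h+1\le D=M$. ∎
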